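\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Xf}{\mathcal{X}_f}

\title{A Short Proof of the Ultimate Bound for MPC
with a Model Identified from Quantized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ataei, Maity, and Goswami obtained an $O(\epsilon^2)$ ultimate bound for
model predictive control (MPC) of a linear plant identified, in the
large-data limit, from data quantized with dither at resolution $\epsilon$.
Their proof takes the optimal cost to be the unconstrained quadratic form
and takes the trajectory to be bounded. We prove their theorem, with a bound
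no larger than theirs, from one inequality for the square root of the
optimal cost. The quadratic form is replaced by a weaker Lipschitz
condition. Below an explicit threshold on the model error, boundedness need
not be assumed and the state tends to zero exponentially. Above the
threshold, the original bound already follows from boundedness. Two scalar
examples show that neither premise of the original proof can simply be
deleted.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{redictive} controllers often rely on a model fitted to
recorded states and inputs. If the records are quantized, least squares
returns a biased model, however long the experiment runs. The controller
then plans with one system and acts on another, and one would like to know
what this does to the closed loop.

Ataei, Maity, and Goswami~\cite{AMG} studied this question for linear plants
and dither quantization of resolution $\epsilon$. Their main result
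\cite[Theorem~3]{AMG} is that their scheme, \texttt{QSID-MPC}, has an
ultimate bound $\delta(\epsilon)=O(\epsilon^2)$. The proof begins with the
usual decrease of the optimal cost $V$ along the model. It uses two premises
that are not in the statement: $V$ is the quadratic form of the
unconstrained problem, and the state stays in a ball of radius $\rho$. It
then bounds the variation of $V$ on that ball, applies Young's inequality
twice, splits the decrease with a free parameter, and appeals to a general
theorem on ultimate boundedness.

It is known in several settings that a small model error which vanishes at
the origin need not destroy asymptotic stability. Kuntz and
Rawlings~\cite{KR} and Schimperna \emph{et al.}~\cite{Sch2} treat nonlinear
MPC with terminal conditions. Schemes with long horizons and no terminal
conditions are treated in~\cite{Liu,Sch1,Mol}, by estimating how the error
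spreads along the predicted trajectory. The work closest to ours in method
is that of Liao-McPherson \emph{et al.}~\cite{LM}. They combine the
contraction and the Lipschitz continuity of $\sqrt V$ to handle optimization
errors in input-constrained linear MPC with an exact model. Thus neither the
use of $\sqrt V$ nor the possibility of exact convergence is new here.

Our observation is that the nominal decrease of $\sqrt V$ and the increase
caused by the model error can both be bounded by multiples of the square
root of the stage cost. Let $\gamma$ be the ratio of the second multiple to
the first. If $\gamma<1$, then $\sqrt V$ decays geometrically. If
$\gamma\ge1$, then the bound of~\cite{AMG} is at least $\rho$, and nothing
remains to be proved. This replaces every step of the original proof after
the nominal decrease. It needs no comparison theorem and no error estimates
along the horizon.

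This letter contains: (i) the short proof, under a Lipschitz condition
weaker than the first premise of~\cite{AMG}, with the second premise used
only when $\gamma\ge1$; (ii) three constrained settings in which the
Lipschitz condition can be verified; and (iii) examples showing that the
theorem is false if either premise is dropped with nothing in its place.
Items (ii) and (iii) are not needed for (i).

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:id}
derives the identification error from scratch. Section~\ref{sec:mpc} proves
the main theorem. Section~\ref{sec:ex} gives the examples, and
Section~\ref{sec:end} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector
and the Frobenius norm of a matrix. The extreme eigenvalues of a symmetric
matrix are $\lambda_{\min}$ and $\lambda_{\max}$. All $O(\cdot)$ estimates
refer to $\epsilon\to0$.

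\section{Problem Statement}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\ u_t\in\R^m,
\end{equation}
with $G=[A,B]\ne0$ unknown. As in the stability theorem of~\cite{AMG}, the
reference is the origin. Let $l(x,u)=x^\top Qx+u^\top Ru$ and
$V_f(x)=x^\top Q_fx$, with $Q_f\succeq0$. Given a model
$\hat G=[\hat A,\hat B]$ and a horizon $N\ge1$, the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
V(x)=\min\ &\sum_{k=0}^{N-1}l(\xi_k,v_k)+V_f(\xi_N)\\
\text{s.t. }\ &\xi_0=x,\quad \xi_{k+1}=\hat A\xi_k+\hat Bv_k,\\
&v_k\in\U,\quad \xi_{k+1}\in\M,\quad \xi_N\in\Xf.
\end{aligned}
\end{equation}
We adopt the usual conventions: $0\in\Xf\subseteq\M$, $0\in\U$, the minimum
is attained when the problem is feasible, and $V=\infty$ otherwise. In
particular $V(0)=0$. A \emph{closed-loop trajectory} is a solution
of~\eqref{eq:plant} in which each $u_t$ is the first input of some minimizer
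of~\eqref{eq:mpc} at $x_t$.

\subsection{System Identification}
Let $z_t=[x_t^\top,u_t^\top]^\top$ be a fixed training trajectory
of~\eqref{eq:plant}, and let tildes mark quantized values. From $T$ samples
one computes
\begin{equation}\label{eq:ls}
\hat G_T\in\operatorname*{arg\,min}_{\mathcal G}
\sum_{t<T}\|\tilde x_{t+1}-\mathcal G\tilde z_t\|^2 .
\end{equation}
The stability theorem of~\cite{AMG} concerns the large-data model
$\hat G=\lim_{T\to\infty}\hat G_T$.

\section{Model Error under Dither Quantization}\label{sec:id}
Each scalar sample $s$ is recorded as $\tilde s=\mathcal Q(s+w)-w$. Here
$\mathcal Q$ rounds to the nearest point of a grid of spacing $\epsilon$,
and the dithers $w$ are independent and uniform on
$[-\epsilon/2,\epsilon/2]$. The training data are bounded and the quantizer
does not saturate.

The next formula is \cite[Theorem~1]{AMG}, where it is deduced
from~\cite{AMG2}. It is an instance of the classical errors-in-variables
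bias~\cite{Sod}, combined with the basic property of subtractive
dither~\cite{GS}. We include a proof for completeness.

\begin{thm}[large-data model]\label{thm:id}
Suppose $\frac1T\sum_{t<T}z_tz_t^\top\to\Sigma\succ0$. Then, almost surely,
\begin{equation}\label{eq:bias}
\hat G=G-\epsilon^2G\,(12\Sigma+\epsilon^2I)^{-1}.
\end{equation}
In particular,
$\|G-\hat G\|\le\epsilon^2\|G\|/(12\lambda_{\min}(\Sigma))$.
\end{thm}

\begin{proof}
The error $\tilde s-s$ is a sawtooth function of $s+w$, and $s+w$ is uniform
over one period. Hence the errors $e_t=\tilde z_t-z_t$ are independent and
bounded, with mean zero and covariance $\sigma I$, where
$\sigma=\epsilon^2/12$. Put
$r_t=\tilde x_{t+1}-G\tilde z_t=[I,0]e_{t+1}-Ge_t$. The normal equations
of~\eqref{eq:ls} are
\[
(\hat G_T-G)\,\frac1T\sum_{t<T}\tilde z_t\tilde z_t^\top
=\frac1T\sum_{t<T}r_t\tilde z_t^\top .
\]
The summands have means $z_tz_t^\top+\sigma I$ and $-\sigma G$. They are
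uniformly bounded, and independent along even $t$ and along odd $t$. By the
strong law of large numbers, the averages tend to $\Sigma+\sigma I$ and
$-\sigma G$. This gives~\eqref{eq:bias}.
\end{proof}

\section{Stability of MPC with the Identified Model}\label{sec:mpc}
We use the stability notion and the assumptions on the costs
from~\cite{AMG}. Its controllability assumptions are not needed.

\begin{df}
A family of trajectories is \emph{uniformly ultimately bounded by $\delta$}
if there are $\beta\in\mathcal{KL}$ and, for each $r>0$, a time $T_r\ge0$
such that every member with $\|x_0\|\le r$ satisfies
$\|x_t\|\le\beta(\|x_0\|,t)$ for $t\le T_r$ and $\|x_t\|\le\delta$ for
$t>T_r$.
\end{df}

\begin{asm}\label{as:cost}
There are $\alpha_1,\alpha_2>0$ with
$l(x,u)\ge\alpha_1\|x\|^2+\alpha_2\|u\|^2$ for all $x,u$.
\end{asm}

\begin{asm}\label{as:term}
For each $x\in\Xf$ there is $\mu(x)\in\U$ such that
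$x'=\hat Ax+\hat B\mu(x)$ lies in $\Xf$ and
$V_f(x')+l(x,\mu(x))\le V_f(x)$.
\end{asm}

Write $W=\sqrt V$. For $L\ge\sqrt{\alpha_1}$, call a state $x$
\emph{$L$-regular} if
\begin{equation}\label{eq:lip}
W(x)\le W(y)+L\|x-y\|\qquad\text{for all }y\in\M .
\end{equation}
Corollary~\ref{cor} will show that in the setting of~\cite{AMG} this is just
the triangle inequality. Set
\[
\eta=\Bigl(\frac{\|A-\hat A\|^2}{\alpha_1}
+\frac{\|B-\hat B\|^2}{\alpha_2}\Bigr)^{1/2},
\]
and let $K=L/\sqrt{\alpha_1}\ge1$ and $\gamma=2KL\eta$. For the
model~\eqref{eq:bias}, $\eta$ is positive and $O(\epsilon^2)$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:term} hold, let $\eta>0$, and
consider the closed-loop trajectories whose states are all $L$-regular.
\begin{enumerate}
\item[(i)] If $\gamma<1$, they satisfy
\begin{equation}\label{eq:exp}
\|x_t\|\le Kq^t\|x_0\|,\qquad q=1-\frac{1-\gamma}{2K^2}\in(0,1).
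\end{equation}
\item[(ii)] For any $\gamma$ and any $\rho>0$, those that stay in the ball
$\|x\|\le\rho$ are uniformly ultimately bounded by $\gamma\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $t$, and write $l_t=l(x_t,u_t)$ and $\hat x=\hat Ax_t+\hat Bu_t\in\M$.
We start with the standard shift~\cite{Mayne}: delete the first input of the
optimal plan at $x_t$ and append $\mu(\xi_N)$. By Assumption~\ref{as:term},
this plan is feasible at $\hat x$ and shows that
$V(\hat x)\le V(x_t)-l_t$.

Taking $y=0$ in~\eqref{eq:lip} gives $W(x_t)\le L\|x_t\|\le K\sqrt{l_t}$.
Since $W(\hat x)\le W(x_t)$, factoring a difference of squares gives
\[
l_t\le W(x_t)^2-W(\hat x)^2\le2K\sqrt{l_t}\,\bigl(W(x_t)-W(\hat x)\bigr).
\]
Thus $W(\hat x)\le W(x_t)-\sqrt{l_t}/(2K)$, which also holds if $l_t=0$.
By Cauchy--Schwarz, $\|x_{t+1}-\hat x\|\le\eta\sqrt{l_t}$. So
\eqref{eq:lip} with $y=\hat x$ yields
\begin{equation}\label{eq:key}
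W(x_{t+1})\le W(\hat x)+L\eta\sqrt{l_t}
\le W(x_t)-\frac{1-\gamma}{2K}\sqrt{l_t}.
\end{equation}

If $\gamma<1$, insert $\sqrt{l_t}\ge W(x_t)/K$ to get
$W(x_{t+1})\le qW(x_t)$. Then
$\sqrt{\alpha_1}\|x_t\|\le W(x_t)\le q^tL\|x_0\|$, which is~(i). With
$\beta(s,t)=Kq^ts$, every positive number is then an ultimate bound, so (ii)
holds too. If $\gamma\ge1$, then (ii) holds with $T_r=0$ and
$\beta(s,t)=2^{-t}s$, because $\|x_t\|\le\rho\le\gamma\rho$.
\end{proof}

Without the constraints $\M$, $\U$, $\Xf$, problem~\eqref{eq:mpc} is linear
least squares. Its minimizer is linear in $x$, and its value is a quadratic
form $x^\top Px$ with $P\succeq Q$. The two premises used in the proof
of~\cite[Theorem~3]{AMG} are
\begin{equation}\label{eq:prem}
V(x_t)=x_t^\top Px_t\quad\text{and}\quad\|x_t\|\le\rho
\qquad\text{for all }t.
\end{equation}

\begin{cor}[Theorem~3 of~\cite{AMG}]\label{cor}
Let $\hat G$ be the model~\eqref{eq:bias}, and let
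Assumptions~\ref{as:cost} and~\ref{as:term} hold. For every $\epsilon>0$,
the closed-loop trajectories satisfying~\eqref{eq:prem} are uniformly
ultimately bounded by
\[
\delta(\epsilon)=2\lambda_{\max}(P)\rho\,\eta/\sqrt{\alpha_1}.
\]
If $Q,R,N,\Sigma,\rho$ are fixed and $Q_f$ stays bounded, then
$\delta(\epsilon)=O(\epsilon^2)$. In that case, for all small $\epsilon$,
the first premise in~\eqref{eq:prem} alone implies~\eqref{eq:exp}.
\end{cor}

\begin{proof}
Take $L=\sqrt{\lambda_{\max}(P)}$. Constraints can only raise the cost, so
$\|P^{1/2}y\|\le W(y)$ for all $y$. By the triangle inequality,
\[
W(x_t)=\|P^{1/2}x_t\|\le W(y)+L\|x_t-y\|.
\]
Hence Theorem~\ref{thm:main} applies, and $\gamma\rho=\delta(\epsilon)$.
The form $x^\top Px$ is at most the cost of the zero input sequence, so $P$
stays bounded as $\hat A\to A$. Therefore $\gamma=O(\epsilon^2)$.
\end{proof}

\begin{rem}
In our notation, the bound obtained in~\cite{AMG} is
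\[
\sqrt{\frac{\lambda_{\max}(P)}{\theta\,\lambda_{\min}(P)}}\;
\frac{\omega_v\,\eta}{\sqrt{\alpha_1}},\qquad 0<\theta<1,
\]
where $\omega_v$ is a Lipschitz constant of $x^\top Px$ on the ball of
radius $\rho$. Every such constant is at least $2\lambda_{\max}(P)\rho$, so
this bound is at least $\delta(\epsilon)=\gamma\rho$. In particular,
whenever it is smaller than the assumed radius $\rho$, we have $\gamma<1$
and the state converges to zero.
\end{rem}

\subsection{Constrained Problems}
The proof of the result of~\cite{AMG} is complete. We add three settings in
which regularity can be checked without assuming~\eqref{eq:prem}. The link
between convexity and robustness of linear MPC goes back at least
to~\cite{Grimm}, and (b) uses the textbook Lipschitz estimate for a bounded
convex function.

\begin{prop}
Let Assumptions~\ref{as:cost} and~\ref{as:term} hold.
\begin{enumerate}
\item[(a)] Suppose $\Xf$ and $\U$ contain neighborhoods of $0$, and take
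$L=\sqrt{\lambda_{\max}(P)}$. If $\gamma<1$, then for all sufficiently small
$x_0$ problem~\eqref{eq:mpc} remains feasible and~\eqref{eq:exp} holds.
\item[(b)] Suppose $\M,\U,\Xf$ are convex and, for some $r>0$,
$W\le C<\infty$ on $\M_r=\{x:\operatorname{dist}(x,\M)\le r\}$. Then all
states in $\M_r$ are $L$-regular with $L=C/r$. If $\gamma<1$, every
trajectory starting in $\M_r$ stays there and satisfies~\eqref{eq:exp}.
\item[(c)] Suppose $\M,\U,\Xf$ are polyhedra. Then all feasible states are
$L$-regular for one finite $L$, which may depend on the model.
\end{enumerate}
\end{prop}

\begin{proof}
(a) On some ball $D$ about $0$, the unconstrained minimizer is feasible.
There $V(x)=x^\top Px$, so the states in $D$ are $L$-regular. Also
$\|x_{t+1}\|\le cW(x_t)$ with $c=\|G\|/\sqrt{\min(\alpha_1,\alpha_2)}$. Take
$x_0\in D$ with $cW(x_0)$ less than the radius of $D$. Inequality
\eqref{eq:key} uses regularity only at $x_t$ and $x_{t+1}$, so by induction
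$x_t\in D$ and $W(x_t)\le W(x_0)$ for all $t$.

(b) The function $W$ is convex, since it is the partial minimum of a
seminorm of $(x,v_0,\dots,v_{N-1})$ over a convex set. Let $x\in\M_r$,
$y\in\M$, and $\lambda=\|x-y\|/r$. If $\lambda=0$ or $\lambda\ge1$, then
\eqref{eq:lip} is immediate. Otherwise $y'=y+(x-y)/\lambda$ lies in $\M_r$,
and
\[
W(x)\le(1-\lambda)W(y)+\lambda W(y')\le W(y)+L\|x-y\|.
\]
Evaluating $W$ at a point of norm $r$ shows that $L\ge\sqrt{\alpha_1}$. If
$\gamma<1$ and $x_t\in\M_r$, then $\hat x\in\M$ and
$\|x_{t+1}-\hat x\|\le\eta C=\gamma r/(2K)<r$. Hence $x_{t+1}\in\M_r$.

(c) Stack the inputs in $v$. Write the constraints as $Hv\le b+Ex$ and the
cost as $\|F_1x+F_2v\|^2$. Hoffman's bound~\cite{Hoff} gives $h$, depending
only on $H$, such that any $v$ is within $h\|(Hv-p)_+\|$ of
$\{v':Hv'\le p\}$ whenever this set is nonempty. If $x$ and $y$ are
feasible, a minimizer at $y$ is therefore within $h\|E\|\|x-y\|$ of a
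feasible input sequence at $x$. So~\eqref{eq:lip} holds for any
$L\ge\|F_1\|+h\|F_2\|\|E\|$. For infeasible $y$ it is trivial.
\end{proof}

If $\M$ and $\U$ in (b) are bounded, feasibility on $\M_r$ supplies a
constant $C$ that depends only on $\M,\U,r,N$ and the weights. If these are
fixed and feasibility holds for all small $\epsilon$, then again
$\gamma=O(\epsilon^2)$ for the model~\eqref{eq:bias}. We claim no such
uniformity in (c). Note also that (b) keeps the true state in $\M_r$, not
necessarily in $\M$.

\section{Examples}\label{sec:ex}
Both examples below are scalar. They satisfy all the numbered assumptions
of~\cite{AMG}, including controllability, and~\eqref{eq:mpc} is feasible on
all of $\M$. The training state repeats the pattern $1,1,0,-1,-1,0$, the
training input is determined by~\eqref{eq:plant}, and $Q=R=1$.

\subsection{Coarse Quantization}
Let $A=2$, $B=1$, and $\epsilon=2$. Then
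\[
\Sigma=\begin{bmatrix}2/3&-1\\-1&2\end{bmatrix},\qquad
\hat G=\bigl[\tfrac7{12},\ \tfrac14\bigr].
\]
Take $N=1$, $Q_f=2$, and no constraints, so that $V(x)=x^\top Px$.
Assumption~\ref{as:term} holds with $\mu=0$, because $2(7/12)^2+1\le2$. The
controller is $u=-\frac7{27}x$, and the closed loop
$x_{t+1}=\frac{47}{27}x_t$ diverges. A statement for all $\epsilon$ must
therefore include a premise such as boundedness.

\subsection{An Irregular Optimal Cost}
This example is in the spirit of~\cite{Grimm}. Let $A=B=1$ and
$0<\epsilon\le1$. Then
\[
\Sigma=\frac13\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
\hat A=\hat B=\kappa=\frac4{4+\epsilon^2}\in\bigl[\tfrac45,1\bigr).
\]
Take $N=2$, $Q_f=1$, $\M=[-1,1]$, $\Xf=\{0\}$, $\mu=0$, and
\[
\U=\{0\}\cup\{u:\tfrac12\le|u|<1\}.
\]
The terminal constraint forces $v_1=-\xi_1$. So a first input $u\in\U$ is
feasible exactly when $\kappa(x+u)\in\U$.

Every $x\in\M$ is feasible. By symmetry, consider $x\ge0$, and use $u=1-x$
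on $(0,\frac12)$, $u=-x$ on $[\frac12,1)$, and $u=0$ at $0$ and $1$. Minima
are attained: apart from $0$ and $-x$, the feasible inputs form at most two
intervals, and each contains its endpoint nearest zero, where the cost on
that interval is least.

At $x=1$, a negative $u\in\U$ gives $0<\kappa(1+u)<\frac12$, and a positive
one gives $\kappa(1+u)>1$. Only $u=0$ is feasible, so the true state stays
at $1$ forever. This trajectory is bounded and lies in $\M$, yet it has no
ultimate bound below $1$, however small $\epsilon$ is. Some condition such
as~\eqref{eq:lip} is therefore needed for an $O(\epsilon^2)$ bound.

\section{Conclusions}\label{sec:end}
Under the premises of its original proof, the $O(\epsilon^2)$ ultimate bound
for \texttt{QSID-MPC} follows from the single inequality~\eqref{eq:key}.
That inequality needs only a Lipschitz condition on the square root of the
optimal cost, which we also verified for several classes of constraints.
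Under this condition, a model error below the threshold $\gamma=1$ leaves no
residual regulation error.

\end{document}
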